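# Complete difference graph discovery from odds ratios in a nonparametric setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A difference graph records which direct effects change between two environments. Constraint-based methods for recovering it have relied on linearity. We develop a nonparametric theory for positive densities with a shared topological order, measuring direct effects by conditional odds ratios. We give a sound and complete graphical criterion for the equality of these ratios across environments. The corresponding faithfulness assumption holds almost everywhere for finite variables, and on an open dense set of models with bounded log-densities. Under this assumption, and provided the changed variables and their parents are observed, our algorithm recovers the skeleton of the difference graph and every identifiable orientation. Given a fixed bound $d$ on the in-degree of the difference graph, it uses polynomially many equality and independence tests, however dense the two causal graphs are. If no variable both gains and loses parents, it uses $2^d\,\mathrm{poly}(p)$ tests on $p$ variables, and no deterministic algorithm based on these tests can avoid the factor $2^d$.

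## 1 Introduction

When two populations behave differently, one wants to know which causal links are responsible. Suppose that a diagnosis depends on a treatment and on dozens of risk factors, and that only the effect of the treatment differs between two hospitals. Reporting that the mechanism of the diagnosis has changed is correct, but it does not single out the treatment. A *difference graph* does (Wang et al., 2018).

Reasoning with a known difference graph needs no parametric model (Assaad, 2024), so one would like to discover it without one. Bystrova and Devijver (2026) ask whether this can be done by testing a dependence measure for equality across environments. They observe that mutual information and partial correlation fail, and therefore turn to regression coefficients in linear models. They also show that the adjacency search of the PC algorithm breaks down, so their algorithm searches all conditioning sets.

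We answer their question without linearity. We assume positive densities and a shared topological order, and we measure direct effects by conditional odds ratios. Our contributions are the following.

1. **Separation.** A criterion on walks, *odds-separation*, characterizes the conditional odds ratios that must agree across environments. Variables may be hidden, and edges may appear or disappear (Theorem 1). The converse implication is generic for finite variables and for bounded log-densities (Theorem 2).
2. **Complete discovery.** Assume faithfulness, and that the changed variables and their parents are observed. Our algorithm DiffPeel finds all changed edges and orients exactly those whose direction is identifiable (Theorem 3).
3. **Complexity governed by the difference.** The number of tests is polynomial for a given bound $d$ on the in-degree of the difference graph. It is $2^d\,\mathrm{poly}(p)$ if no variable both gains and loses parents. For deterministic algorithms using the same tests, the factor $2^d$ is necessary, and learning the two causal graphs can require $2^{\Omega(p)}$ tests (Proposition 2).

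Section 2 discusses related work and Section 3 defines the model. Section 4 treats separation and faithfulness. Section 5 presents the algorithm, Section 6 its tests, and Section 7 concludes. Proofs are in the appendix.

## 2 Related work

For linear models, Wang et al. (2018) test the invariance of regression coefficients and residual variances. Their number of tests is exponential in the number of vertices at which the precision matrices differ. They ask whether it can be reduced, and conjecture that their orientation step is complete. We settle the nonparametric counterparts of these questions, and make no claim about the linear versions. Ghoshal et al. (2019) eliminate vertices recursively under invariant noise variances. Bystrova and Devijver (2026) propose the separation-and-faithfulness approach that we follow. Beyond linearity, iSCAN (Chen et al., 2023) assumes additive noise, and Liu et al. (2014) use density ratios to compare undirected models.

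Nonparametric methods for unknown interventions treat each mechanism as changed or unchanged as a whole (Mooij et al., 2020; Jaber et al., 2020). They neither report which incoming effects have changed nor exploit the invariance of the others.

The insensitivity of the odds ratio to marginal distributions is classical (Edwards, 1963; Chen, 2007). Didelez et al. (2010) and Bareinboim and Pearl (2012) give graphical conditions under which it survives selection bias. Our criterion concerns mechanisms that change along only some of their edges.

The recursive use of Markov boundaries, and the adversary in our lower bound, are adapted from the single-environment work of Mokhtarian et al. (2021). Their bound is exponential in the in-degree of the causal graph. Our main algorithmic observation is that a vertex with a large Markov boundary can be certified as a sink without searching the subsets of that boundary.

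## 3 Preliminaries on difference DAGs

### 3.1 The two causal models

Let $V$ be finite. Each variable $X_v$ takes values in a $\sigma$-finite measure space that can be split into two sets of positive measure. Environment $e\in\{1,2\}$ has a DAG $\mathcal G^e$ and a density

$$p^e(x)=\prod_{v\in V}p_v^e\big(x_v\mid x_{Pa^e(v)}\big).$$

**Assumption 1.** All kernels $p_v^e$ are strictly positive, and $\mathcal G=\mathcal G^1\cup\mathcal G^2$ is acyclic.

This assumption is in force throughout. It allows soft interventions, edge deletions and perfect interventions with full support, in either environment.

We write $Fa^e(v)=Pa^e(v)\cup\{v\}$. Without a superscript, $Pa$, $Fa$ and $An$ refer to $\mathcal G$. Every vertex is its own ancestor. The marginal density on $W\subseteq V$ is $p^e_W$. Identities between densities hold almost everywhere.

### 3.2 Difference DAG on the odds-ratio scale

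For distinct $i,j\in W$, with $z$ the value of the other variables of $W$, the conditional odds ratio is the function

$$\frac{p_W^e(x_i,x_j,z)\,p_W^e(x_i',x_j',z)}{p_W^e(x_i,x_j',z)\,p_W^e(x_i',x_j,z)}.$$

We write $\mathrm{Ind}^e(i,j;W)$ if it is identically one, which is conditional independence. For $i,j\in W$, possibly equal, we write $\mathrm{Eq}(i,j;W)$ if

$$p^2_W/p^1_W=a(x_{W\setminus i})\,b(x_{W\setminus j})\quad\text{for some functions }a,b.$$

For $i\ne j$, this says that the two odds ratios agree. For $i=j$, it says that the two conditional laws of $X_i$ given $X_{W\setminus i}$ agree.

**Definition 1 (Difference DAG).** A vertex $v$ is a *target* if $\mathrm{Eq}(v,v;Fa(v))$ fails. An edge $u\to v$ of $\mathcal G$ is *changed* if $\mathrm{Eq}(u,v;Fa(v))$ fails. The changed edges form the difference DAG.

For example, let $X_v=f^e(X_{Pa(v)})+\varepsilon_v$, with the same Gaussian noise in both environments. Then $u\to v$ is changed exactly when $f^2-f^1$ depends on $x_u$. In the linear case, and likewise in logistic models, this means that the coefficient of $X_u$ changes. With other noise distributions, the odds-ratio scale and the coefficient scale can give different graphs.

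**Definition 2 (Diagram).** A *diagram* $(\mathcal G^1,\mathcal G^2,T,\mathcal D)$ consists of two DAGs with acyclic union $\mathcal G$, a set $T$ of targets and a set $\mathcal D\subseteq\mathcal G$ of changed edges. Every edge present in only one DAG belongs to $\mathcal D$, and every edge of $\mathcal D$ has its head in $T$. A pair of models on these DAGs is *compatible* with the diagram if its targets lie in $T$ and its changed edges lie in $\mathcal D$.

## 4 Difference DAGs and conditional equalities

### 4.1 Choice of the dependence measure

A measure attached to a pair of unknown orientation should not react when only the distribution of the cause changes, whichever variable is the cause. The following form of Edwards' (1963) observation shows that the odds ratio is the most informative such measure.

**Proposition 1.** *Let $\phi$ be a function of positive bivariate densities. Suppose that $\phi(p)=\phi(q)$ whenever $p$ and $q$ share one of their two conditional densities. Then $\phi$ is a function of the odds ratio, which itself has this property.*

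Mutual information, correlation and regression coefficients all lack this property.

### 4.2 Odds-separation

Walks may repeat vertices and edges. A walk with both ends in $W$ is *$W$-open* if its interior colliders lie in $W$ and its interior non-colliders lie outside $W$. In particular, an endpoint may be revisited as a collider.

Distinct $i,j$ are joined by a $W$-open walk exactly when they are d-connected given $W\setminus\{i,j\}$. Indeed, the segment between the last visit to $i$ and the next visit to $j$ is a d-connecting walk in the usual sense.

**Definition 3 (Odds-separation).** Vertices $i,j\in W$ are *odds-separated in $W$* if both conditions hold:

- they are not adjacent in $\mathcal D$ when $i\neq j$, and $i\notin T$ when $i=j$;
- neither $\mathcal G^1$ nor $\mathcal G^2$ contains a $W$-open walk from $i$ to $j$ with a target in its interior.

**Theorem 1 (Soundness and completeness).** *Fix a diagram. Then $\mathrm{Eq}(i,j;W)$ holds for every compatible pair if and only if $i$ and $j$ are odds-separated in $W$. If they are not, it fails for a compatible pair of binary logistic models.*

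**Example 1.** Consider $i\to j\leftarrow u$, where only $u\to j$ changes. For $W=\{i,j\}$, the walk $i\to j\leftarrow u\to j$ is open and passes through the target $j$. The marginal odds ratio can therefore change. Adding $u$ to $W$ closes the walk and restores equality.

### 4.3 Faithfulness

Let $O\subseteq V$ be the observed variables, and let $p=|O|$.

**Assumption 2 (Faithfulness).** For $i,j\in W\subseteq O$, the statement $\mathrm{Eq}(i,j;W)$ holds only under odds-separation, and $\mathrm{Ind}^e(i,j;W)$ holds only under d-separation in $\mathcal G^e$.

Appendix B shows that the compatible pairs are those of the form

$$p_v^e\ \propto\ \exp\Big\{k_v\big(x_v,x_{Pa^1(v)\cap Pa^2(v)}\big)+t_v^e\big(x_v,x_{Pa^e(v)\cap Pa_{\mathcal D}(v)}\big)\Big\},\tag{1}$$

normalized in $x_v$, with $t^e_v=0$ for $v\notin T$. The next result parallels that of Meek (1995) for a single environment.

**Theorem 2.** *Fix a diagram and finite reference measures, and let the functions in (1) range over $L^\infty$. Assumption 2 holds on an open dense set of parameters. For finite state spaces, it holds Lebesgue-almost everywhere.*

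Special families can be exceptional. In a linear Gaussian model with invariant variances, for instance, two unchanged parents of a target can keep their odds ratio given that target. Such a model violates Assumption 2.

## 5 Constraint-based discovery of the difference DAG

We need less than causal sufficiency.

**Assumption 3.** $T\cup Pa(T)\subseteq O$.

Hidden variables may thus confound the non-targets arbitrarily.

An *explanation* of two observed distributions is a diagram, together with a compatible pair, that has these marginals on $O$ and satisfies Assumptions 1–3. The orientation of a changed edge is *identifiable* if it is the same in all explanations.

The algorithm receives two bounds, $0\le r\le d$:

- every vertex has at most $d$ parents in $\mathcal D$;
- if neither of $Pa^1(v)$ and $Pa^2(v)$ contains the other, both set differences have at most $r$ elements.

One may always take $r=d$. One may take $r=0$ if no vertex both gains and loses parents. This covers all graph-preserving soft interventions and all perfect interventions.

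The algorithm removes targets one at a time. For $W\subseteq O$, put $S=T\cap An(W)$. Call $W$ *closed* if $S\cup Pa(S)\subseteq W$, and *reduced* if equality holds. The set $O$ is closed. The three lemmas below concern a fixed explanation.

**Lemma 1.** *If $W$ is closed, then $\{i\in W:\mathrm{Eq}(i,i;W)\text{ fails}\}=S\cup Pa(S)$. This set is reduced and has the same $S$.*

For $v$ in a reduced set $W$, define

$$N^e=\{i\in W\setminus v:\mathrm{Ind}^e(i,v;W)\text{ fails}\},\qquad \bar N^e=N^e\cup\{v\},$$

$$\Delta=\{i\in W:\mathrm{Eq}(i,v;W)\text{ fails}\}.$$

Lemma 1 gives $v\in\Delta$. A *probe* is a set $M=\{v\}\cup Z\cup R$, where $R\subseteq W$ has at most $r$ elements and, for some $e$, either

- $Z=N^e$, or
- $Z\subseteq N^e$ and $|N^e|\le d+1$.

**Definition 4.** The vertex $v$ *passes* if, for every probe $M$ and both values of $e$:

1. $\mathrm{Ind}^e(i,j;M)$ fails for all distinct $i,j\in M\cap\bar N^e$;
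2. $\mathrm{Eq}(i,j;M)$ fails for all $i,j\in M\cap N^e$, equal or not;
3. $\mathrm{Eq}(i,v;M)$ fails for all $i\in M\cap\Delta$.

We refer to these conditions as (P1)–(P3).

**Lemma 2.** *Let $W$ be reduced, and let $v\in S$ have no child in $An(W)$. Then $v$ passes for all values of $d$ and $r$, and $\Delta\setminus v=Pa_{\mathcal D}(v)$.*

The converse holds up to a change of explanation. In the next lemma, a reversed edge stays in the same DAGs and keeps its status as changed or unchanged.

**Lemma 3.** *Let $W$ be reduced, let the vertices of $S$ obey the bounds $d,r$, and suppose that $v$ passes. Then $v\in S$, and reversing all edges from $v$ into $An(W)$ gives another explanation. Before the reversal, each endpoint of a reversed edge lies in $S$ and has at most one unchanged incoming edge.*

**Algorithm 1 (DiffPeel).** For each $j\in O$, construct a graph $\mathcal D_j$ as follows, starting from $W=O$.

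1. Replace $W$ by $\{i\in W:\mathrm{Eq}(i,i;W)\text{ fails}\}$. Stop if this set is empty.
2. Choose a vertex $v\in W$ that passes, with $v\ne j$ if possible.
3. Add $i\to v$ to $\mathcal D_j$ for each $i\in\Delta\setminus v$.
4. Remove $v$ from $W$ and return to step 1.

Return the common skeleton of the graphs $\mathcal D_j$. Orient an edge when all of them agree on its direction.

**Theorem 3 (Complete discovery).** *Suppose that Assumptions 1–3 hold, that the bounds $d,r$ are valid, and that all tests are answered correctly. Then DiffPeel returns the skeleton of $\mathcal D$. It orients an edge if and only if its orientation is identifiable, and these orientations are correct. It uses*

$$O\big(p^{r+3}(p^2+d^2\,2^d)\big)$$

*tests, with no restriction on the degrees of $\mathcal G^1$ and $\mathcal G^2$.*

**Corollary 1.** *Under the same assumptions, a changed edge is oriented whenever one of its endpoints is a non-target or has at least two unchanged incoming edges.*

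**Example 2.** Let $\mathcal G^1=\mathcal G^2$ be complete, and let every vertex be a target. A faithful pair then has no conditional independence and no invariant conditional distribution. Methods based on those constraints learn nothing about orientation. DiffPeel nevertheless orients every changed edge that has an endpoint beyond the first $d+2$ vertices of the causal order.

**Proposition 2 (Lower bound).** *Let $1\le d<p$. In the worst case, every deterministic algorithm that recovers the skeleton of $\mathcal D$ from $\mathrm{Eq}$ and $\mathrm{Ind}^e$ tests needs at least*

$$\Big\lfloor\frac{p}{d+1}\Big\rfloor\binom{d+1}{2}2^{d-1}$$

*tests. This holds even for faithful, fully observed pairs with $\mathcal G^1=\mathcal G^2$. Recovering the skeleton of $\mathcal G^1$ can require $\binom p2 2^{p-2}$ tests even when $\mathcal D$ is empty.*

## 6 Testing the equalities

For finite state spaces and $i\neq j$, the statement $\mathrm{Eq}(i,j;W)$ is a classical hypothesis: within each stratum of the other variables, there is no three-way interaction between $X_i$, $X_j$ and the environment.

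Each statement used by DiffPeel says that finitely many contrasts of log-probabilities vanish. With $n$ independent observations per environment, their empirical versions have error $O_P(n^{-1/2})$. Accept a statement when all its contrasts are below $n^{-1/3}$ in absolute value. For a fixed model, all tests are then correct with probability tending to one. Hence DiffPeel is consistent under the assumptions of Theorem 3.

Conditioning sets can be large, so the bound on the number of tests is not a bound on sample size.

## 7 Conclusion

On the odds-ratio scale, difference graphs admit an exact separation criterion without assumptions on functional form. Under Assumptions 1–3 they also admit a complete discovery algorithm, whose exponential cost depends only on the in-degree of the difference. Open problems include hidden parents of targets, efficient tests for continuous variables, and whether the factor $p^r$ can be removed.

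## References

- Assaad, C. K. (2024). Causal reasoning in difference graphs. arXiv:2411.01292.
- Bareinboim, E. and Pearl, J. (2012). Controlling selection bias in causal inference. *AISTATS*.
- Bystrova, D. and Devijver, E. (2026). Constraint-based difference graph discovery in a linear setting. arXiv:2606.13947.
- Chen, H. Y. (2007). A semiparametric odds ratio model for measuring association. *Biometrics* 63.
- Chen, T., Bello, K., Aragam, B. and Ravikumar, P. (2023). iSCAN: Identifying causal mechanism shifts among nonlinear additive noise models. *NeurIPS*.
- Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. *UAI*.
- Didelez, V., Kreiner, S. and Keiding, N. (2010). Graphical models for inference under outcome-dependent sampling. *Statistical Science* 25.
- Edwards, A. W. F. (1963). The measure of association in a 2×2 table. *JRSS A* 126.
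- Ghoshal, A., Bello, K. and Honorio, J. (2019). Direct learning with guarantees of the difference DAG between structural equation models. arXiv:1906.12024.
- Jaber, A., Kocaoglu, M., Shanmugam, K. and Bareinboim, E. (2020). Causal discovery from soft interventions with unknown targets. *NeurIPS*.
- Liu, S., Quinn, J., Gutmann, M., Suzuki, T. and Sugiyama, M. (2014). Direct learning of sparse changes in Markov networks by density ratio estimation. *Neural Computation* 26.
- Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *UAI*.
- Mokhtarian, E., Akbari, S., Ghassami, A. and Kiyavash, N. (2021). A recursive Markov boundary-based approach to causal structure learning. *KDD Workshop on Causal Discovery*.
- Mooij, J., Magliacane, S. and Claassen, T. (2020). Joint causal inference from multiple contexts. *JMLR* 21.
- Wang, Y., Squires, C., Belyaeva, A. and Uhler, C. (2018). Direct estimation of differences in causal graphs. *NeurIPS*.

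# Supplementary material

## A Proofs of Proposition 1 and Theorem 1

### A.1 Proposition 1

Equal odds ratios mean that $q=a(x_i)b(x_j)p$ for positive functions $a,b$. Put $m=\min(1,a)$. The four functions $p$, $mp$, $mbp$ and $q$ are integrable. After normalization, consecutive ones differ by a function of a single variable, so they share a conditional density. Hence $\phi(p)=\phi(q)$. Conversely, a function of a single variable cancels from the odds ratio. ∎

### A.2 Soundness

Call the vertices outside $W$ *summed*. In environment $e$, consider the $\mathcal G^e$-ancestors of $W$ and those edges between them whose tail is summed. Call the connected components *blocks*. A summed variable occurs only in kernels of its own block, so

$$p_W^e=\prod_B F_B^e,\qquad F^e_B=\int\prod_{u\in B}p_u^e\;dx_{B\setminus W}.\tag{2}$$

Say that $B$ *touches* $i\in W$ if $i\in B\cup Pa^e(B)$. The factor $F_B^e$ depends only on the variables that $B$ touches.

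**Claim.** If $B$ touches $i$ and $j$ and is neither $\{i\}$ nor $\{j\}$, then some $W$-open walk from $i$ to $j$ has all of $B$ in its interior.

If $B=\{u\}$, take $i\to u\leftarrow j$. Otherwise start at $i$, entering $B$ by an edge out of $i$ if $i\notin B$. Traverse $B$ along edges with summed tails, repeating edges as needed, and finish at $j$ in the same way. Every interior occurrence of a vertex of $W$ is a collider. At each summed collider, insert a directed path to its first vertex in $W$, followed by the same path backwards. The resulting walk is open, which proves the claim.

Together with (2), the claim gives a fact used again later:

> **(M)** The conditional density $p^e(x_i\mid x_{W\setminus i})$ depends only on $x_i$ and on variables joined to $i$ by a $W$-open walk in $\mathcal G^e$.

Now suppose that $i,j$ are odds-separated. Call a block *linking* if it touches both. By the claim, a linking block either has no target, or is a singleton $\{i\}$ or $\{j\}$. We show that both environments have the same linking blocks. Let $B$ be linking in environment 1.

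*Suppose that $B$ has no target.* Its kernels and incoming edges are common to both environments. Each of its summed vertices has a directed path to $W$ inside $B$. Hence $B$ lies in a linking block $B'$ of environment 2. If $B'$ is a singleton, then $B'=B$. Otherwise $B'$ has no target, so by symmetry it lies in a block of environment 1, and again $B'=B$. Thus $F_B^1=F_B^2$.

*Suppose that $B=\{j\}$ with $j\in T$.* Then $i\ne j$, and $i\to j$ is unchanged, so it lies in both DAGs. The block of $j$ in environment 2 is linking and contains a target. It is therefore $\{j\}$. The two kernels have the same odds ratio in $(x_i,x_j)$, because the edge is unchanged. The case $B=\{i\}$ is symmetric.

Every non-linking factor omits $x_i$ or $x_j$. Hence $\mathrm{Eq}(i,j;W)$ holds. ∎

### A.3 Completeness

We use binary logistic kernels

$$P(X_u=1\mid x_{Pa(u)})=\sigma\Big(b_u+\sum_w\theta_{wu}x_w\Big),\qquad \sigma(t)=\frac{1}{1+e^{-t}}.$$

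If $i,j$ are adjacent in $\mathcal D$, give that edge a nonzero weight in one environment and set all other weights to zero. If $i=j\in T$, set all weights to zero and change $b_i$.

Otherwise some open walk, say in $\mathcal G^1$, has an interior target $v$. Its interior lies in one block $B$. This block touches $i$ and $j$, and is neither $\{i\}$ nor $\{j\}$.

**Reduction to a tree.** Choose one outgoing edge within $B$ for each summed vertex of $B$. These edges form a forest. Extend it to a spanning tree of $B$, using edges with summed tails. For each of $i,j$ that is outside $B$, add one edge from it into $B$. In the resulting tree, every summed vertex has a descendant in $W$, and the vertices of $B\cap W$ are sinks.

Set all weights outside the tree to zero. Give environment 2 the same parameters, omitting the edges absent from $\mathcal G^2$. Varying $b_v$ in environment 1 alone preserves compatibility. It therefore suffices to show that the quantity compared by $\mathrm{Eq}(i,j;W)$ is not constant in $b_v$.

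To represent a change of $b_v$, attach an auxiliary parent $I$ to $v$, and treat it as a member of $W$.

> **(F)** For almost all parameters, any two vertices of the tree have odds ratio different from one, given any values of the other members of $W$.

By analyticity, one parameter choice for each pair and each assignment suffices. Keep only the path between the two vertices, and one directed path to $W$ from each of its summed colliders. These additional paths are disjoint, because the graph is a tree. The joint table of the two vertices is then a product of $2\times2$ matrices of three kinds:

- positive diagonal matrices;
- single-edge kernels, which are invertible for nonzero weights;
- for each collider, a matrix $\big(g(b+\theta x+\theta'x')\big)_{x,x'}$.

Here $g=\ell_0+(\ell_1-\ell_0)\sigma$, where $\ell_0\ne\ell_1$ are the likelihoods of the two values of the collider. Since $\log g$ is not affine, this last matrix is invertible for suitable parameters. This proves (F).

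If $i=j$, apply (F) to $i$ and $I$. Now let $i\ne j$, and fix the values $z$ of the other conditioned variables. There are three cases.

**Case 1: $v$ is interior to the tree path from $i$ to $j$.** Send $b_v$ to $\pm\infty$, so that $X_v$ becomes constant, equal to its conditioned value if $v\in W$. This disconnects $i$ from $j$, and the four cell probabilities stay positive. The odds ratio tends to one. By (F), it is not constant.

**Case 2: $v$ is off that path.** The first tree edge from $v$ towards the path has a summed tail $h$. Splitting the tree at this edge gives

$$p(x_i,x_j,z)\ \propto\ A_0(x_i,x_j)+s(b_v)\,A_1(x_i,x_j).$$

The subscript is the value of $X_h$, and $A_0,A_1$ are positive and free of $b_v$. By (F) for $h$ and $I$, the function $s$ ranges over a nontrivial interval. By (F) for $h,i$ and for $h,j$, the value of $A_1/A_0$ at $(0,0)$ differs from its values at $(0,1)$ and $(1,0)$. As a rational function of $s$, the odds ratio therefore has a zero that is not cancelled. It is not constant.

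**Case 3: $v$ is an endpoint, say $v=j$.** Then $j$ is a sink of the tree and has a summed parent.

If the path from $i$ reaches $j$ through a summed parent $h$, keep only that edge into $j$. Otherwise the path is $i\to j$, and we keep this edge and one edge from a summed parent $h$.

Let $\pi_x=P(X_h=1\mid X_i=x,z)$. In the first situation $\theta_{ij}=0$, and $\pi_0\ne\pi_1$ by (F) in the pruned tree. In the second, $\theta_{ij}\ne0$ and $\pi_0=\pi_1$. Put

$$\gamma=e^{\theta_{hj}}\ne1,\qquad m_x=1-\pi_x+\pi_x\gamma,\qquad \tau_x=e^{b_j+\theta_{ij}x}.$$

The odds of $X_j=1$ given $X_i=x$ and $z$ equal

$$\tau_x\,\frac{m_x+\gamma\tau_x}{1+(1+\gamma-m_x)\tau_x}.$$

As a rational function of $e^{b_j}$, this has the single nonzero root $-m_xe^{-\theta_{ij}x}/\gamma$. The root is not cancelled, since $(m_x-1)(\gamma-m_x)\ne0$. In both situations it depends on $x$. The ratio of the two odds is therefore not constant. ∎

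## B Proof of Theorem 2

Kernels of the form (1) are compatible. Conversely, take a compatible pair and a target $v$. Let $U$ be its set of unchanged parents. Choose reference values $x_v^0,x_U^0$ outside the exceptional null sets, using Fubini's theorem, and put

$$o^e=\log p_v^e(x_v\mid x_{Pa^e(v)})-\log p_v^e(x_v^0\mid x_{Pa^e(v)}).$$

Compatibility says that $o^2-o^1$ is free of $x_U$. Let $t_v^e$ be $o^e$ evaluated at $x_U=x_U^0$. Then $k_v=o^e-t_v^e$ is the same for both $e$, so it involves only $x_v$ and the common parents. For a non-target, take $k_v=o^1$. This gives (1).

Each Eq or Ind statement asserts that a contrast of log-marginal densities vanishes. This contrast is a real-analytic map from the parameter space to an $L^\infty$ space. Indeed, it is composed of bounded linear maps, exponentials, and logarithms of functions bounded away from zero.

If the corresponding separation fails, some compatible binary logistic pair violates the statement. For Eq, this is Theorem 1. For Ind, use a single edge if $i,j$ are adjacent. Otherwise use (F), whose tree construction does not need a target.

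Lift this example to the given spaces. Split each space into two parts of positive measure, select a part according to the binary model, and sample within it from the normalized reference measure. The lifted parameters are bounded, and the violation persists.

The analytic map is thus not identically zero. Its zero set is closed, and has empty interior by the identity theorem along lines. In finite dimension it is Lebesgue-null. There are only finitely many statements, so the theorem follows. ∎

## C Proofs of Lemmas 1–3

### C.1 Lemma 1

Integrate the product of the kernels of $An(W)$ over the variables outside $W$. The kernels of $S$ involve only variables of $W$, so they factor out. The remaining integral is common to both environments. Hence

$$p_W^2/p_W^1=\prod_{u\in S}p_u^2/p_u^1,$$

and $\mathrm{Eq}(i,i;W)$ holds for $i\notin S\cup Pa(S)$. By faithfulness, it fails for $i\in S$. It also fails for a parent $i$ of $u\in S$, because of the walk $i\to u\leftarrow i$. Finally, the targets among the ancestors of $S\cup Pa(S)$ are exactly those of $S$. ∎

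### C.2 Lemma 2

All parents of $v$ lie in $W$, and no child of $v$ is an ancestor of $W$. The only $W$-open walks from $v$ are therefore single edges to its parents. Thus $N^e=Pa^e(v)$ and $\Delta=Pa_{\mathcal D}(v)\cup\{v\}$.

Let $M\subseteq W$ contain $v$. The edges $i\to v$ and the walks $i\to v\leftarrow j$ with ends in $M$ are $M$-open, and $v$ is a target. Faithfulness gives (P1)–(P3). ∎

### C.3 Lemma 3

Fix a topological order of $\mathcal G$. A subscript such as $W_{\le u}$ denotes the corresponding initial part. Initial parts of a closed set are closed.

Every vertex of an open walk is an ancestor of a collider or of an endpoint. Consequently:

> **(O)** A $W_{\le u}$-open walk contains no vertex after $u$. It is also $W$-open, and if it ends at $u$, it does so with an arrowhead.

By (M) and faithfulness, $\bar N^e$ consists of $v$ and the ends of the $W$-open walks from $v$ in $\mathcal G^e$. Let $C^e$ be the set of vertices $u>v$ at which such a walk ends with an arrowhead.

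Every $\mathcal G^e$-child of $v$ in $W$ belongs to $C^e$. Suppose that $v$ has a child in $An(W)\setminus W$, and follow a directed path through that child to its first vertex in $W$. Since $W$ is closed, all heads on this path are non-targets. The path then lies in both DAGs, so both $C^1$ and $C^2$ contain a non-target.

If $C^1=C^2=\emptyset$, then $v$ has no child in $An(W)$. Since $W$ is reduced, $v\in S$, and there is nothing to reverse. Otherwise, call $e$ *active* if $C^e\ne\emptyset$.

**Step 1. If $u\in C^e\cup\{v\}$ and $M=\bar N^e_{\le u}$ is a probe, then $u\in S$ and $Fa^e(u)=M$.**

Suppose that $u\notin S$. By Lemma 1 applied to $W_{\le u}$, the conditional law of $X_u$ given $X_{W_{<u}}$ is the same in both environments. By (M), it involves only vertices joined to $u$ by $W_{\le u}$-open walks in $\mathcal G^e$.

These vertices lie in $M$. For $u=v$, this follows from (O). For $u\in C^e$, concatenate such a walk with a walk from $v$ into $u$; by (O), the junction at $u$ is a collider. Hence $\mathrm{Eq}(u,u;M)$ holds, contradicting (P2) or (P3).

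Thus $u\in S$, and its parents lie in $W$. The same concatenation gives $Fa^e(u)\subseteq M$. Any $i\in M\setminus Fa^e(u)$ would satisfy $\mathrm{Ind}^e(i,u;M)$ by the local Markov property, contradicting (P1).

**Step 2. For active $e$, we have $|N^e|\le d+1$.**

Let $u_e$ be the last vertex of $\bar N^e$. Suppose that an open walk from $v$ ended with a tail at $u_e$. Following it back from $u_e$ along the arrows, we would reach a collider or $v$. This would be a later vertex of $\bar N^e$, which is impossible. So $u_e\in C^e$. Since $\bar N^e$ is a probe, Step 1 gives

$$u_e\in S,\qquad Fa^e(u_e)=\bar N^e.\tag{3}$$

Choose an active $e$ with $|N^e|$ largest, and let $e'$ be the other environment. If $Pa^e(u_e)\subsetneq Pa^{e'}(u_e)$, then $u_e\in C^{e'}$ and $Fa^{e'}(u_e)\subseteq\bar N^{e'}$. This contradicts the choice of $e$.

The bound $r$ therefore makes $Fa(u_e)$ a probe. An unchanged parent $i$ of $u_e$ satisfies $\mathrm{Eq}(i,u_e;Fa(u_e))$. By (P2) and (3), all vertices of $N^e\setminus u_e$ are changed parents of $u_e$. There are at most $d$ of them.

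**Step 3. The reversal preserves both Markov equivalence classes.**

Let $e$ be active. By Step 2, every subset of $\bar N^e$ that contains $v$ is a probe. Step 1 gives $C^e\cup\{v\}\subseteq S$, and shows that the vertices of $C^e$ are children of $v$. In particular, $v$ has no child in $An(W)\setminus W$. So $C^e$ is exactly its set of $\mathcal G^e$-children in $An(W)$.

Suppose that some $u\in N^e$ with $u>v$ is outside $C^e$. By (O) and (M), the conditional law of $X_v$ given the rest of $W_{\le u}$ in environment $e$ involves only $N^e_{<u}$. Then $\mathrm{Ind}^e(u,v;\bar N^e_{\le u})$ holds, contradicting (P1).

Writing $C^e=\{c_1<\dots<c_k\}$, Step 1 now gives

$$Pa^e(c_l)=Pa^e(v)\cup\{v,c_1,\dots,c_{l-1}\}.$$

An edge $a\to b$ is *covered* if $Pa(b)=Pa(a)\cup\{a\}$. Reversing a covered edge gives a Markov equivalent DAG (Chickering, 1995). The edges $v\to c_1,\dots,v\to c_k$ are covered when reversed in this order, and afterwards $v$ has parent set $N^e$.

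The union of the two DAGs stays acyclic, because $v$ becomes a sink of the ancestral set $An(W)$. All heads of reversed edges are targets. We therefore obtain a diagram.

**Step 4. The reversal preserves the constraints between environments.**

Let $K=C^1\cup C^2\cup\{v\}$. We first show that $Fa(c)$ is a probe for each $c\in K$. Choose $e$ such that $Pa^e(c)$ is not properly contained in the other parent set. If $c\neq v$, we can also require $c\in C^e$. Then either $Fa^e(c)\subseteq\bar N^e$ with $e$ active, or $c=v$ and $Fa^e(v)=\bar N^e$. The other environment adds at most $r$ vertices.

Consider an unchanged edge $i\to c$ with $c\in K$. It lies in both DAGs and satisfies $\mathrm{Eq}(i,c;Fa(c))$. By (P2), one of its endpoints is $v$. By (P3), the other is outside $\Delta$.

For active $e$, every $w\in N^e\setminus u_e$ belongs to $\Delta$, because (3) gives the open walk $w\to u_e\leftarrow v$ through a target. The unchanged edge must therefore be $v\to u$ with $u=u_1=u_2$. This proves the last assertion of the lemma.

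Kernels outside $K$ are unaffected by the reversal. The kernels of $K$ are subject to at most one constraint between environments. By (3), it equates the two odds ratios of $v$ and $u$ computed in $p^1_{\bar N^1}$ and $p^2_{\bar N^2}$. After the reversal $Fa^e(v)=\bar N^e$, so the unchanged edge $u\to v$ imposes the same constraint.

The two diagrams thus have the same compatible pairs of distributions. They have the same odds-separations by Theorem 1, and the same d-separations by Step 3. The set $T\cup Pa(T)$ is also the same. The new diagram is therefore an explanation. ∎

## D Proofs of Theorem 3 and Corollary 1

Let $\mathcal E$ be the true explanation, and let $\mathcal E'$ be any explanation, not necessarily obeying the bounds. Follow the run indexed by $j$. We modify both explanations along the way, so that $W$ stays closed in each. This holds initially by Assumption 3.

**Each run produces an explanation.** After step 1, $W$ is reduced in both explanations, and no target has been discarded (Lemma 1). If $W$ is nonempty, the last vertex of $S$ has no child in $An(W)=An(S)$. It passes by Lemma 2, so the run never gets stuck.

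Let $v$ be the chosen vertex. Apply Lemma 3 to $\mathcal E$, making $v$ a sink of $An(W)$. The other vertices of $S$ can only lose the parent $v$, so they still obey the bounds.

By Lemma 2, $v$ also passes with $d=r=p$. Passing depends only on the observed distributions, and these larger bounds hold in every explanation. Lemma 3 therefore applies to $\mathcal E'$ as well.

In both modified explanations, step 3 records exactly the changed edges into $v$. Moreover, $W\setminus v$ is closed, and $v$ is the only target that it loses. Later reversals involve only vertices that remain in $W$, so recorded edges are never altered.

When the run ends, every target has been removed. Hence $\mathcal D_j$ is the difference DAG of an explanation, and it arises from the difference DAG of $\mathcal E'$ by reversing edges. All runs and all explanations thus share one skeleton. If two runs disagree on an edge, its orientation is not identifiable.

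**Every possible orientation occurs in a run.** Suppose that $\mathcal E'$ has the changed edge $j\to i$. In run $j$, this edge could be reversed only if $j$ were chosen while $i\in An(W)$.

At such a moment, $i$ belongs to the set $S$ of the modified $\mathcal E'$. The last vertex of that set is then different from $j$, and it passes by Lemma 2. So the algorithm does not choose $j$, and $\mathcal D_j$ contains $j\to i$. Consequently, an orientation common to all runs is common to all explanations, including the true one.

**Number of tests.** For one candidate $v$, computing $N^1$, $N^2$ and $\Delta$ takes $O(p)$ tests. There are $O(p^r)$ probes with $Z=N^e$, and each needs $O(p^2)$ tests. There are $O(2^dp^r)$ other probes, each with at most $2d+2$ vertices. There are at most $p$ candidates per round, $p$ rounds per run, and $p$ runs. This gives the stated bound. ∎

For Corollary 1, consider a vertex that is a non-target or has two unchanged incoming edges in $\mathcal E$. By Lemma 3 and induction along a run, none of its incident edges is ever reversed. All runs therefore give its changed edges their true orientation. ∎

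## E Proof of Proposition 2

Take $\lfloor p/(d+1)\rfloor$ disjoint complete DAGs on $d+1$ vertices each, and leave the remaining vertices isolated. Use this graph in both environments, with every vertex a target and every edge changed.

Choose a component $C$, a pair $i,j\in C$ and a set $Z\subseteq C\setminus\{i,j\}$. Form an alternative diagram by ordering $C$ as $Z,i,j$, followed by its other vertices, and deleting the edge between $i$ and $j$. All these diagrams have in-degree at most $d$, and all have faithful pairs by Theorem 2.

The alternative answers a test differently only if the test concerns the pair $i,j$ and $W\cap C=Z\cup\{i,j\}$. Indeed, omitting a vertex of $Z$ opens a fork through a target, and including a later vertex opens a collider at a target.

Each test therefore excludes at most one alternative. Every alternative has a different skeleton from the original diagram, so an algorithm run on the original must exclude them all. Counting the choices of $C$, $\{i,j\}$ and $Z$ gives the first bound.

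For the second bound, apply the same argument to one complete DAG on $p$ vertices with $T=\emptyset$. Every Eq statement then holds, and only the independence tests are informative. ∎
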